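# ShadowMerge: Online Ranker Evaluation at the Cost of a Spanning Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online ranker evaluation is usually modeled as a $K$-armed dueling bandit problem, in which regret must grow with the number $K$ of rankers. That model ignores the fact that candidate rankers often return the same results. We show that once this is taken into account, $K$ is replaced by the weight of a *minimum spanning tree* of the rankers, where distance is the probability of disagreeing on a query.

We propose *shadowMerge*, which interleaves two rankers on each query and runs a third whose results are never shown. It needs no transitivity and handles infinitely many rankers. For every metric, its worst-case regret is optimal up to logarithmic factors, even among algorithms that run every ranker on every query. Given a Condorcet winner, it pays only for spanning trees of the near-optimal rankers. The third ranker is necessary: with two, regret is again governed by the number of distinguishable rankers, even if they are totally ordered.

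**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**Keywords:** Evaluation; interleaving; dueling bandits

## 1. INTRODUCTION

A search engine typically has many candidate rankers and must find out which one its users prefer. Interleaved comparisons give noisy evidence about two rankers at a time. Deciding which pairs to compare, while showing users few poor results, is the *dueling bandit* problem [22].

Zoghi, Whiteson and de Rijke [24] asked how this can be done at scale when preferences may contain cycles. Their algorithm, mergeRUCB, compares rankers within small batches and then merges the batches. This makes regret linear in $K$ rather than quadratic. They closed by suggesting that such locality might also allow the evaluation of infinitely many rankers, defined by continuous parameters.

Linear dependence on $K$ is optimal if the rankers are unrelated [22]. Large candidate sets, however, tend to consist of variants. Suppose that ten base rankers have a hundred variants each, and that each variant changes the results of one query in a hundred. There are about a thousand rankers, but they are connected by a tree whose edges have total disagreement at most 19. We show that this second number determines the cost of evaluation.

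Cycles are the main obstacle. The outcome of interleaving two similar rankers has low variance, but it need not reveal which of them does better against a distant opponent. We obtain that information by interleaving one of them with the opponent, and running the other only to see whether it would have returned something different.

The contributions of this paper are:

1. An algorithm that runs three rankers per query, however many there are (cf. §4).
2. Regret bounds in which spanning tree weights replace $K$ (cf. §5). For a finite set with tree weight $\mathrm{MST}$, they give $\tilde O(1+\sqrt{\mathrm{MST}\cdot T})$ in general and $\tilde O(1+\mathrm{MST}/\Delta_{\min})$ with a Condorcet winner. For continuously parameterized rankers with a margin, regret is polylogarithmic in $T$.
3. Lower bounds for every metric, and a proof that two rankers per query do not suffice (cf. §6).

## 2. PROBLEM SETTING

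Let $X$ be a set of rankers, possibly infinite. Queries $q$ are drawn independently from a fixed distribution, and ranker $x$ returns the list $x(q)$. Interleaving lists $\ell$ and $\ell'$ yields an outcome in $\{-1,0,1\}$ with mean $m_q(\ell,\ell')=-m_q(\ell',\ell)$. We make no other assumption about users. Put
$$\Delta_{xy}=\tfrac12\,\mathbf E\,m_q\big(x(q),y(q)\big).$$
If ties are broken by a coin, $x$ beats $y$ with probability $\frac12+\Delta_{xy}$.

At step $t$, before the query is drawn, an algorithm names the rankers to be run and selects two of them, $x_t$ and $y_t$, for interleaving. It observes only the outcome and which of the returned lists coincide. Its *regret* against ranker $k$ after $T\ge2$ steps is
$$R_T(k)=\sum_{t=1}^T\tfrac12\big(\Delta_{kx_t}+\Delta_{ky_t}\big).$$

A *Condorcet winner* is a ranker $x^*$ whose *gaps* $\Delta_x:=\Delta_{x^*x}$ are all nonnegative. Then $R_T(x^*)$ is the regret studied in [24], and we write $X(\varepsilon)=\{x:\Delta_x\le\varepsilon\}$. Preferences are *additive* if $\Delta_{xy}=\mu(x)-\mu(y)$ for some function $\mu$.

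The algorithm is given a pseudometric $d\le1$ on $X$. An instance *respects* $d$ if $\Pr\big(x(q)\ne y(q)\big)\le d(x,y)$ for all $x,y$. In that case
$$|\Delta_{xy}-\Delta_{x'y}|\le d(x,x').\tag{1}$$
The disagreement probability is itself a pseudometric, and measuring it involves no users. Setting all distances between distinct rankers to 1 recovers the usual problem.

A set is *$r$-separated* if its points are at pairwise distance at least $r$. For $S\subseteq X$, define

- $N(S,r)$, the largest size of an $r$-separated subset of $S$;
- $W(S,r)$, the supremum of the minimum spanning tree weights of such subsets.

Thus $W(S,r)$ is the spanning tree weight of $S$ at resolution $r$. For nonempty $S$ and $\rho\le1$,
$$\rho\big(N(S,\rho)-1\big)\le W(S,\rho)\le\rho\big(N(S,\rho)-1\big)+\int_\rho^1\big(N(S,r)-1\big)\,dr.\tag{2}$$
For the upper bound, join points at distance less than $r$. The number of tree edges of length at least $r$ is one less than the number of components, and one point from each component gives an $r$-separated set. Now integrate over $r$.

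For finite $X$, shortcutting a walk around its minimum spanning tree also gives $W(S,\rho)\le2\,\mathrm{MST}(X)$.

## 3. RELATED WORK

*Interleaved filter* [22] has regret linear in $K$ under transitivity assumptions. *MergeRUCB* [24] and *MergeDTS* [14] retain linearity while allowing cycles. Their batches are formed without regard to similarity.

*Sparring* [1] lets bandit algorithms play against each other. Saha and Gaillard [19] combined it with Tsallis-INF [23] to obtain expected regret $O(\sum_{x\ne x^*}\ln T/\Delta_x)$, assuming only a strict Condorcet winner. We borrow self-play, square-root regularization and the self-bounding argument from this line of work.

The closest earlier route to our worst-case bound runs *all* rankers on every query, as in *Exp4* [3], *Exp3-SET* [2] and contextual dueling bandits [5]. Regret then scales with the number of distinct lists, whose expectation is at most $1+\mathrm{MST}(X)$. These methods therefore give $O(\sqrt{T(1+\mathrm{MST})\ln K})$, using $K$ rankers per query. We use three, and also obtain a gap-dependent bound. Kale [8] studied such limits on the number of experts consulted, without a metric.

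Splitting rewards along a hierarchy appears in algorithmic chaining [4] and nested bandits [15]. Adapting to the near-optimal region is known as zooming [9], and has an adversarial version [17]. Our estimates use implicit exploration [10]. Our batches adapt the random partitions used in tree embeddings [6, 16]. Discarding queries on which two variants agree is known in A/B testing as triggering [11].

## 4. METHOD

ShadowMerge, shown in Algorithm 1, works with a *hierarchy* on a finite set $X_0\subseteq X$. This is a sequence of nested partitions of $X_0$ into *batches*, at levels $0,\dots,L$. Level 0 is the single batch $X_0$, and level $L$ consists of singletons. The hierarchy comes with positive numbers $r_1\le1$ and $r_{j+1}\le r_j/2$, such that batches at level $j-1$ have diameter at most $r_j$.

For a batch $B$ at level $j\ge1$, we write $r_B=r_j$, and $B^+$ for the batch at level $j-1$ into which it is merged. Batches at different levels count as distinct, and sums over $B$ cover levels $1,\dots,L$.

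---
**Algorithm 1** shadowMerge

**Input:** a hierarchy on $X_0$.

1. $G(B)\leftarrow0$ for every batch $B$.
2. **for** $t=1,\dots,T$ **do** Lines 3–9.
3. Set $a_t(B)=r_B(t+15)/(4L)$.
4. Let $p_t$ be a distribution on $X_0$ that maximizes $\sum_Bp(B)G(B)+\Psi_t(p)$, where $\Psi_t(p)=4L\sum_B\big(\sqrt{1+a_t(B)p(B)}-1\big)$.
5. Draw $x_t\sim p_t$, $y_t\sim p_t$ and a uniform level $j_t\in\{1,\dots,L\}$, independently.
6. Draw the *shadow* $s_t$ from $p_t$ conditioned on the batch of $x_t$ at level $j_t-1$.
7. Interleave $x_t$ with $y_t$ and observe the outcome $o_t$. Run $s_t$ and set $w_t=\mathbf 1[x_t(q_t)\ne s_t(q_t)]$.
8. Set $\xi_t(B)=\frac L2\,o_tw_t\big(\mathbf 1[x_t\in B]-\mathbf 1[s_t\in B]\big)$ for $B$ at level $j_t$, and $\xi_t(B)=0$ otherwise.
9. For every $B$, add $g_t(B)=\dfrac{a_t(B)\xi_t(B)+r_B}{1+a_t(B)p_t(B)}$ to $G(B)$.
---

The score $G(B)$ estimates how much better $B$ has fared than $B^+$. A ranker and its shadow are close (Line 6), so the signal in Line 8 is usually zero and has small variance.

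The denominator in Line 9 damps the updates of rarely played batches, and the bonus $r_B$ makes the resulting bias optimistic. The regularizer in Line 4 is nearly linear for such batches. As a result, the algorithm does not pay separately for each fine batch in a poor region.

**Forming the batches.** Let $X_0$ be a maximal $(1/T)$-separated subset of $X$, and put
$$n=|X_0|,\qquad L=\lfloor\log_2T\rfloor+1,\qquad r_j=2^{1-j},\qquad\lambda=2\ln(2Ln^2).$$
Draw independent standard exponential variables $E_{j,z}$ for $1\le j\le L$ and $z\in X_0$. Give each $x\in X_0$ the centers
$$c_j(x)=\arg\min_{z\in X_0}E_{j,z}\exp\big(\lambda2^jd(x,z)\big).$$
Redraw all variables until $d(x,c_j(x))\le2^{-j-1}$ for all $x$ and $j$. Two rankers share a batch at level $j$ if their first $j$ centers agree. These batches have diameter at most $2^{-j}$, so those at level $L$ are singletons.

## 5. PERFORMANCE GUARANTEES

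We use the following assumptions.

**A1.** The instance respects $d$, and $N(X,r)<\infty$ for all $r>0$.

**A2.** There is a Condorcet winner $x^*$.

Throughout, $c$ and $C$ are positive absolute constants, $\Lambda=\ln(nT)$, and $\tilde O$ hides powers of $\Lambda$. Define
$$V_T=\inf_{\rho>0}\Big\{\rho T+\sqrt{T\,W(X,\rho)}\Big\}.$$

**THEOREM 1.** *Run shadowMerge with the batches of §4.*

*(a) Under A1, every $k\in X$ satisfies $\mathbf ER_T(k)\le C(\Lambda^2V_T+\Lambda^3)$.*

*(b) Under A1 and A2, for every $\eta\in[1/T,1]$,*
$$\mathbf ER_T(x^*)\le\eta T+C\Lambda^5\Bigg(1+\sum_{\varepsilon\in\{\eta,2\eta,4\eta,\dots\},\ \varepsilon\le1}\frac{W\big(X(\varepsilon),\,\varepsilon/(1152\lambda)\big)}{\varepsilon}\Bigg).$$

The algorithm does not know $\eta$, the gaps, or whether A2 holds. The usual bound charges about $1/\varepsilon$ for each ranker with gap about $\varepsilon$. Part (b) charges this amount per unit of tree length.

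**COROLLARY 2.** *Assume A1 and A2.*

*(i) If $X$ is finite and $\Delta_x\ge\Delta_{\min}>0$ for all $x\ne x^*$, the expected regret is $\tilde O(1+\mathrm{MST}(X)/\Delta_{\min})$.*

*Now let $X=[0,1]^D$ with the sup-norm distance, and treat $D$, $z$ and $h$ as constants.*

*(ii) If $N(X(\varepsilon),\varepsilon)=O(\varepsilon^{-z})$ for some $z\ge1$, the expected regret is $\tilde O(T^{z/(z+1)})$. One can always take $z=D$.*

*(iii) If $\Delta_x\ge h\,d(x,x^*)$ for some $h>0$ and all $x$, the expected regret is polylogarithmic in $T$.*

The proof of Theorem 1 rests on three lemmas. The first two hold for any hierarchy.

Let $\mathbf E_t$ denote expectation given the hierarchy and the history before step $t$, and put $\mu_t(x)=\sum_yp_t(y)\Delta_{xy}$. Let $\mu_t(B)$ be the $p_t$-weighted average of $\mu_t$ over $B$, or the uniform average if $p_t(B)=0$. Set $\delta_t(B)=\mu_t(B)-\mu_t(B^+)$.

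**LEMMA 3.** *We have $|\delta_t(B)|\le r_B$, and*
$$\mathbf E_t\,\xi_t(B)=p_t(B)\delta_t(B),\qquad\mathbf E_t\,\xi_t(B)^2\le\tfrac L2\,r_B\min\{p_t(B),\,p_t(B^+\setminus B)\}.$$

The second lemma charges regret only to batches that do not contain the competitor. For $v\in[0,1]$, define
$$f_{B,t}(v)=\frac{r_Bv}{\sqrt{1+a_t(B)v}}\le\min\Bigg\{r_Bv,\ \sqrt{\frac{4Lr_Bv}{t+15}}\Bigg\}.\tag{3}$$
This function is increasing. It is also subadditive, because $f_{B,t}(v)/v$ decreases.

**LEMMA 4.** *Fix a hierarchy and $k\in X_0$, and let $F_t(p)=\sum_{B\not\ni k}f_{B,t}(p(B))$. Then*
$$\mathbf ER_T(k)\le9\sum_{t=1}^T\mathbf EF_t(p_t)+54L^2\ln T.$$

The third lemma converts counts of batches into tree weights.

**LEMMA 5.** *For nonempty $S\subseteq X_0$, let $n_j(S)$ be the number of level-$j$ batches of §4 that meet $S$. If $0<\rho\le r_j/(8\lambda)$, then*
$$r_j\,\mathbf E[n_j(S)-1]\le32\lambda\big(2W(S,\rho)+\rho\big).$$

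**PROOF OF LEMMA 3.** Both $\mu_t(B)$ and $\mu_t(B^+)$ are averages over points of $B^+$, so (1) gives the first claim.

Condition on $j_t$ being the level of $B$, which has probability $1/L$, and drop the index $t$. The pair $(x,s)$ is exchangeable and independent of $(y,q)$. Write $M_x=m_q(x(q),y(q))$ and $M_s=m_q(s(q),y(q))$. Swapping $x$ and $s$ in the term containing $\mathbf 1[s\in B]$ gives
$$\mathbf E\big[ow(\mathbf 1[x\in B]-\mathbf 1[s\in B])\big]=\mathbf E\big[(M_x-M_s)\,w\,\mathbf 1[x\in B]\big].$$
The factor $w$ can be deleted on the right, since $M_x=M_s$ when $w=0$. The right side is therefore $2p(B)\delta(B)$, which gives the mean.

Exactly one of $x,s$ lies in $B$ with probability $2p(B)p(B^+\setminus B)/p(B^+)$, read as zero if $p(B^+)=0$. In that case both lie in $B^+$, so $w=1$ with probability at most $r_B$. This gives the second moment. □

**PROOF OF LEMMA 4.** Write $\langle p,g\rangle=\sum_Bp(B)g(B)$, and let $e$ be the point mass at $k$.

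*Bias.* By antisymmetry $\mu_t(X_0)=0$, so $\sum_{B\ni x}\delta_t(B)=\mu_t(x)$ for every $x\in X_0$. The conditional expected regret at step $t$ is thus $\mu_t(k)=\langle e-p_t,\delta_t\rangle$. By Lemma 3,
$$0\le\mathbf E_tg_t(B)-\delta_t(B)=\frac{r_B-\delta_t(B)}{1+a_t(B)p_t(B)}\le\frac{2r_B}{1+a_t(B)p_t(B)}.$$
Use the lower bound for batches containing $k$ and the upper bound for the others. This yields
$$\mu_t(k)\le\mathbf E_t\langle e-p_t,g_t\rangle+2F_t(p_t).\tag{4}$$

*Decomposition.* Let $J_t$ be the objective in Line 4, and define $J_{T+1}$ and $p_{T+1}$ by the same rule. For a batch $B$, abbreviate
$$a=a_t(B),\quad v=p_t(B),\quad v'=p_{t+1}(B),\quad z=1+av,\quad z'=1+av',\quad u=\sqrt{z'}-\sqrt z.$$
The Bregman divergence of $-\Psi_t$ between $p_{t+1}$ and $p_t$ is $\sum_BD_t(B)$, where $D_t(B)=2Lu^2/\sqrt z$. First-order optimality of $p_t$ gives $J_t(p_{t+1})\le J_t(p_t)-\sum_BD_t(B)$. Hence
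$$J_{t+1}(p_{t+1})\le J_t(p_t)+\langle p_{t+1},g_t\rangle-\sum_BD_t(B)+(\Psi_{t+1}-\Psi_t)(p_{t+1}).$$

The contribution of $B$ to the last term is
$$\frac{r_Bv'}{\sqrt{1+a_{t+1}(B)v'}+\sqrt{1+av'}}.$$
This increases in $v'$ and is at most $f_{B,t}(v')/2$. The last term is therefore at most $(\Psi_{t+1}-\Psi_t)(e)+F_t(p_{t+1})/2$.

Sum over $t$, using $J_{T+1}(e)\le J_{T+1}(p_{T+1})$ and $J_1(p_1)\le8\sum_jr_j\le16$. We obtain
$$\sum_t\langle e-p_t,g_t\rangle\le16+\sum_t\Big(\tfrac12F_t(p_{t+1})+\sum_B\big[(v'-v)g_t(B)-D_t(B)\big]\Big).\tag{5}$$
With $\xi=\xi_t(B)$, we have $(v'-v)g_t(B)=(z'-z)\xi/z+(v'-v)r_B/z$. We set half of $D_t(B)$ against each of these two terms.

*Noise.* Since $z'-z=2u\sqrt z+u^2$, $|\xi|\le L/2$ and $z\ge1$,
$$\frac{(z'-z)\xi}z-\frac{D_t(B)}2\le\frac{2u\xi-Lu^2/2}{\sqrt z}\le\frac{2\xi^2}{L\sqrt z}.$$
By Lemma 3, the conditional expectation of the right side is at most $f_{B,t}\big(\min\{v,p_t(B^+\setminus B)\}\big)$.

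If $k\notin B$, bound this by $f_{B,t}(v)$. If $k\in B$, subadditivity bounds it by the sum of $f_{B',t}(p_t(B'))$ over the other batches $B'$ merged into $B^+$. None of those contains $k$. The total over all batches is at most $2F_t(p_t)$.

*Bonus.* If $z'\le4z$, then $(v'-v)r_B/z\le4v'r_B/z'$. If $z'>4z$, then $u^2\ge z'/4$, and
$$\frac{v'r_B}z\le\frac{z'r_B}{az}=\frac{4Lz'}{(t+15)z}\le\frac{Lz'}{4\sqrt z}\le\frac{D_t(B)}2.$$
In both cases $(v'-v)r_B/z-D_t(B)/2\le4v'r_B/z'$. The last quantity is at most $4f_{B,t}(v')$, and also at most $16L/(t+15)$. Use the second bound for the $L$ batches containing $k$. The total is at most $4F_t(p_{t+1})+16L^2/(t+15)$.

Insert these estimates into (5) and (4). Since $\sum_{t\le T}1/(t+15)\le\ln T$,
$$\mathbf ER_T(k)\le16+16L^2\ln T+\sum_t\mathbf E\big[4F_t(p_t)+4.5F_t(p_{t+1})\big].$$
The lemma follows because $F_t\le\sqrt{17/16}\,F_{t+1}$ and $F_{T+1}\le\sum_jr_j\le2$. □

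**PROOF OF LEMMA 5.** First consider a single draw, without rejection. Fix $x\in X_0$ and a level $i$, and put $\beta=\lambda2^i$ and $\omega_z=e^{-\beta d(x,z)}$. Then
$$\Pr(c_i(x)=z)=\frac{\omega_z}{\sum_{z'}\omega_{z'}}\le\omega_z.$$
A draw is therefore rejected with probability at most $Ln^2e^{-\lambda/2}=1/2$.

Suppose that some point within distance $\rho$ of $x$ has center $z$ at level $i$. Then $e^{-2\beta\rho}E_{i,z}/\omega_z\le E_{i,z'}/\omega_{z'}$ for all $z'\ne z$. This event has probability at most $e^{2\beta\rho}\omega_z/\sum_{z'}\omega_{z'}$. So the points of this ball have at most $e^{2\beta\rho}$ distinct level-$i$ centers in expectation.

The levels are independent. The expected number of level-$j$ batches meeting the ball is thus at most
$$\prod_{i\le j}e^{2\lambda2^i\rho}\le e^{8\lambda\rho/r_j}\le1+16\lambda\rho/r_j.$$
This holds for every radius up to $r_j/(8\lambda)$. In particular, two points $x,y$ lie in different level-$j$ batches with probability at most $16\lambda d(x,y)/r_j$, a bound that is trivial at larger distances.

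Let $S_0$ be a maximal $\rho$-separated subset of $S$. Then $n_j(S_0)-1$ is at most the number of edges of its minimum spanning tree whose ends lie in different batches. Balls of radius $\rho$ around $S_0$ cover $S$, and each adds at most $16\lambda\rho/r_j$ further batches in expectation. Hence, using (2),
$$r_j\,\mathbf E[n_j(S)-1]\le16\lambda\big(W(S,\rho)+|S_0|\rho\big)\le16\lambda\big(2W(S,\rho)+\rho\big).$$
Conditioning on acceptance at most doubles this expectation. □

**PROOF OF THEOREM 1.** Every ranker is within $1/T$ of a point of $X_0$. By (1), replacing the competitor by that point changes regret by at most 1.

*(a)* Let $k\in X_0$ and $\rho>0$. By (3), levels with $r_j<8\lambda\rho$ contribute at most $16\lambda\rho$ to $F_t$.

Let $H$ be the sum of $r_B$ over the batches $B\not\ni k$ at the other levels. By (3), Cauchy–Schwarz and $\sum_Bp_t(B)=L$, these batches contribute at most $2L\sqrt{H/t}$. Lemma 5 gives $\mathbf EH\le32\lambda L(2W(X,\rho)+\rho)$. By Lemma 4 and Jensen's inequality,
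$$\mathbf ER_T(k)\le144\lambda\rho T+36L\sqrt{32\lambda LT\big(2W(X,\rho)+\rho\big)}+54L^2\ln T.$$
The claim follows from $L,\lambda=O(\Lambda)$ and $\sqrt{L^3\lambda\rho T}\le L^3+\lambda\rho T$.

*(b)* Let $k\in X_0$ be within $1/T$ of $x^*$, so that $\Delta_k\le\eta$. Fix the hierarchy. Put
$$\gamma_x=\max\{\Delta_x,\eta\},\qquad\gamma_B=\min_{x\in B}\gamma_x,\qquad\bar\gamma_t=\sum_xp_t(x)\gamma_x.$$
Call $B$ *fine* if $r_B\le\gamma_B/72$, and *coarse* otherwise.

The numbers $r_j$ decrease geometrically, so the $r_B$ of the fine batches containing $x$ sum to at most $\gamma_x/36$. Fine batches thus contribute at most $\bar\gamma_t/4$ to $9F_t(p_t)$.

For a coarse batch, (3) and the arithmetic–geometric mean inequality give
$$9f_{B,t}(p_t(B))\le\frac{p_t(B)\gamma_B}{4L}+\frac{324L^2r_B}{(t+15)\gamma_B}.$$
The first terms also sum to at most $\bar\gamma_t/4$.

Let $Q=\sum r_B/\gamma_B$, summed over coarse batches not containing $k$. We have $\sum_t\mathbf E\bar\gamma_t\le\mathbf ER_T(x^*)+\eta T$, so Lemma 4 gives
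$$\mathbf ER_T(x^*)\le1+\tfrac12\big(\mathbf ER_T(x^*)+\eta T\big)+(324Q+54)L^2\ln T.$$
Rearranging,
$$\mathbf ER_T(x^*)\le\eta T+648(Q+1)L^2\ln T.\tag{6}$$

It remains to average $Q$ over the hierarchy. Group its terms by the scale $\varepsilon$ for which $\varepsilon/2<\gamma_B\le\varepsilon$. There are at most $L$ scales. A batch in group $\varepsilon$ meets $X(\varepsilon)\cap X_0$ and has $r_B>\varepsilon/144$. Since $k\in X(\varepsilon)$, the group contains at most $n_j(X(\varepsilon)\cap X_0)-1$ batches at level $j$. Lemma 5 with $\rho=\varepsilon/(1152\lambda)$ now gives
$$\mathbf EQ\le128\lambda L\sum_\varepsilon\frac{W\big(X(\varepsilon),\varepsilon/(1152\lambda)\big)}\varepsilon+L^2.$$
Substituting into (6) completes the proof. □

Inequality (6) holds for any hierarchy on $X_0$. For finite $X=X_0$, a single level of singletons recovers the $O(\sum_{x\ne x^*}\ln T/\Delta_x)$ bound of [19], with no extra logarithms.

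**PROOF OF COROLLARY 2.** For (i), take $\eta=1/T$. Terms with $\varepsilon<\Delta_{\min}$ vanish, and the others are at most $2\,\mathrm{MST}(X)/\varepsilon$.

On the cube, $n\le(T+1)^D$, so $\Lambda=O(\ln T)$. In (ii), $N(X(\varepsilon),r)$ is $O(r^{-z})$ for $r\ge\varepsilon$ and $O(\varepsilon^{-z}(\varepsilon/r)^D)$ for $r<\varepsilon$. By (2), the term at scale $\varepsilon$ is $\tilde O(\varepsilon^{-z})$. Take $\eta=T^{-1/(z+1)}$.

In (iii), $X(\varepsilon)$ has diameter at most $2\varepsilon/h$. Its $\varepsilon/(1152\lambda)$-separated subsets have $O(\lambda^D)$ points, so every term is $O(\lambda^D)$. Take $\eta=1/T$. □

**Two variants.** The analysis uses Lines 5–8 only through Lemma 3, the bound $|\xi_t|\le L/2$, and the fact that both interleaved rankers have law $p_t$. Theorem 1 therefore also holds in the following cases.

*Additive preferences, with two rankers per query.* Interleave $x_t$ with $s_t$, and replace $L/2$ by $L/4$ in Line 8. Then $\mathbf E[ow\mid x,s]=2(\mu(x)-\mu(s))$, and the same exchange argument proves Lemma 3. Here all comparisons are local, as in mergeRUCB.

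*Randomized rankers.* Suppose that $x$ draws its list from a computable distribution $\pi_x(\cdot\mid q)$, as in probabilistic interleave [7]. Suppose also that $d$ bounds the expected total variation distance between these distributions, so that (1) holds. Evaluate $w_t=(\pi_x-\pi_s)/(\pi_x+\pi_s)$ at the list drawn by $x=x_t$, with $s=s_t$. Averaging over the two orders of $(x,s)$ proves Lemma 3, because $(\pi_x+\pi_s)w=\pi_x-\pi_s$ and $(\pi_x+\pi_s)w^2\le|\pi_x-\pi_s|$.

## 6. LOWER BOUNDS

We first show that the dependence on spanning trees is unavoidable. All instances below respect $d$, and we assume $N(X,r)<\infty$ for all $r>0$. An algorithm is *consistent* if its expected regret is $T^{o(1)}$ on every additive instance.

**THEOREM 6.** *(a) Suppose that two rankers are at distance at least $1/T$. For every algorithm there is an additive instance with*
$$\mathbf ER_T(x^*)\ge c\,V_T/\sqrt{\ln T}.$$
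*This holds even if the algorithm sees the query and every ranker's list before choosing its pair.*

*(b) Let $X$ be finite. Let $(\Delta_x)$ be nonnegative numbers with a unique zero, smallest positive value $\Delta_{\min}$, and $|\Delta_x-\Delta_y|\le d(x,y)/4$. There is an additive instance with these gaps on which every consistent algorithm, however many rankers it runs, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbf ER_T(x^*)}{\ln T}\ge\frac c{\ln^2(1/\Delta_{\min})}\max_{\varepsilon>0}\frac{W(X(\varepsilon),64\varepsilon)}\varepsilon.$$

Part (a) matches Theorem 1(a) up to logarithmic terms. Part (b) involves the same quantity as Theorem 1(b), at a coarser resolution. For $\rho'\le\rho$, attaching points to a maximal $\rho$-separated subset shows that $W(S,\rho')\le W(S,\rho)+\rho N(S,\rho')$. The change of resolution therefore adds at most $O(K)$ to each ratio $W/\varepsilon$. In fixed dimension it changes $1+W/\varepsilon$ only by a polylogarithmic factor.

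The next theorem shows that the shadow is needed.

**THEOREM 7.** *Suppose that two rankers are at distance 1, and let $0<r\le1/2$. For every algorithm that runs two rankers per query, there is an instance with a Condorcet winner $x^*$ for which*
$$\mathbf ER_T(x^*)\ge\tfrac1{100}\min\Big\{rT,\ \sqrt{T\,N(X,r)}\Big\}.$$
*Its rankers can be totally ordered, with $x^*$ first, so that $\Delta_{xy}\ge0$ whenever $x$ precedes $y$.*

Table 1 gives two consequences. They follow by taking $r=1/K$ and $r=T^{-1/(D+2)}$ in Theorem 7.

**Table 1: Worst-case regret by number of rankers run per query.**

| Rankers | Two | Three, or any larger number |
|---|---|---|
| Two families of $K/2$, with distance $1/K$ within and $1$ across; $T\ge K^3$ | $\Omega(\sqrt{KT})$ | $\tilde\Theta(\sqrt T)$ |
| The cube $[0,1]^D$ | $\Omega(T^{(D+1)/(D+2)})$ | $\tilde\Theta(T^{D/(D+1)})$ |

Both proofs use the following construction. Given an $r$-separated set $Z$, put $\phi_z(x)=(r/2-d(x,z))_+$ for $z\in Z$. Call $\{x:\phi_z(x)>0\}$ the *ball* of $z$. These balls are disjoint. For $q$ uniform on $[0,1]$, let $x$ return a special list $\ell_z$ if $q<\phi_z(x)$, and a default list $\ell_0$ otherwise.

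This respects $d$. Rankers in different balls disagree with probability at most $\phi_z(x)+\phi_{z'}(y)\le d(x,y)$. Any other pair disagrees with probability $|\phi_z(x)-\phi_z(y)|\le d(x,y)$ for some $z$.

Identical lists tie, and distinct lists give outcomes $\pm1$. Two such outcomes with means $m_0,m_1$, where $|m_1|\le1/2$, have KL divergence at most $\frac43(m_0-m_1)^2$. If $m_0=0$, the divergence is at most $m_1^2$. We refer to the $2T$ choices $x_t,y_t$ as *plays*.

**PROOF OF THEOREM 6.** *(a)* Take an $r$-separated set $Z$ of size $N\ge2$. In instance $0$, all outcomes have mean zero. In instance $z$, the list $\ell_z$ has mean outcome
$$h=\tfrac1{16}\min\big\{1,\sqrt{N/(Tr)}\big\}$$
against every other list. This instance is additive with $\mu=h\phi_z/2$, and rankers outside the ball of $z$ have gap $hr/4$.

In instance $0$, let $\theta_z$ be the expected fraction of plays in the ball of $z$. Let $M_z$ be the expected number of steps in which $\ell_z$ is interleaved. Then $\sum_z\theta_z\le1$ and $\sum_zM_z\le Tr$. So some $z$ has $\theta_z+M_z/(4Tr)\le5/(4N)$, which implies $\theta_z\le5/8$ and $M_z\le5Tr/N$.

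The divergence between the transcripts in instances $0$ and $z$ is at most $M_zh^2\le5/256$. By Pinsker's inequality, their total variation distance is at most $1/8$. In instance $z$, an expected fraction of at least $1/4$ of the plays therefore lies outside the ball, and
$$\mathbf ER_T(z)\ge\tfrac1{256}\min\big\{rT,\sqrt{TrN}\big\}.$$

Let $U$ be the supremum of this minimum over all $r$ and $Z$. Taking $r=1/T$ shows that $U\ge1$. For $r\ge\rho:=2U/T$, the definition of $U$ forces $r(N(X,r)-1)\le U^2/T$. By (2), $W(X,\rho)\le(U^2/T)(1+\ln T)$, which is trivial if $\rho>1$. Hence $V_T\le U(2+\sqrt{1+\ln T})$, as required.

*(b)* Put $\omega(\varepsilon)=W(X(\varepsilon),64\varepsilon)$ and $\Gamma=1+\ln(1/\Delta_{\min})$. Let $\varepsilon$ maximize $\omega(\varepsilon)/\varepsilon$. We may assume $\omega:=\omega(\varepsilon)>0$, so that $\varepsilon\ge\Delta_{\min}$. By (2), there are $r\ge64\varepsilon$ and an $r$-separated set $Z\subseteq X(\varepsilon)$ with $|Z|-1\ge\omega/(r\Gamma)$.

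Apply the construction with $r/2$ in place of $r$, so that the balls have radius $r/4$. Points of distinct balls are then at distance at least $r/2$. By (2) and the choice of $\varepsilon$, the number of balls meeting $X(\varepsilon/(4\Gamma))$ is at most
$$1+\frac2r\,\omega\Big(\frac\varepsilon{4\Gamma}\Big)\le1+\frac\omega{2r\Gamma}.$$
At least $\omega/(2r\Gamma)$ balls thus avoid that set. Call them *clean*.

Use this construction, with mean-zero outcomes, on half of the queries. On the other half, let $x$ return a list that always loses to $\ell_0$ if $q<4\Delta_x$, and $\ell_0$ otherwise. The resulting base instance respects $d$ and is additive with $\mu(x)=-\Delta_x$.

For a clean ball with center $z$, form an alternative by giving $\ell_z$ mean outcome $h=32\varepsilon/r\le1/2$ against other lists. This adds $h\phi_z/4$ to $\mu$. The ball does not contain $x^*$, so $z$ now beats $x^*$ by at least $\varepsilon$.

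Let $A$ be the event that $x^*$ receives more than half of the plays. By consistency, $\Pr_{\rm base}(A^c)+\Pr_z(A)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality [13, Theorem 14.2] says that this sum is at least $\frac12e^{-\mathrm{KL}}$. As in [12], the divergence between transcripts is therefore at least $(1-o(1))\ln T$.

The pair is chosen before the query, so each play in the ball contributes at most $(r/8)h^2=128\varepsilon^2/r$ to this divergence. In the base instance, every clean ball thus receives at least $(1-o(1))\,r\ln T/(128\varepsilon^2)$ plays in expectation. Each such play costs at least $\varepsilon/(8\Gamma)$. Summing over clean balls gives regret at least $(1-o(1))\,\omega\ln T/(2048\,\varepsilon\Gamma^2)$. □

**PROOF OF THEOREM 7.** Take an $r$-separated set of size $N=N(X,r)$. One of the two rankers at distance 1, say $y^*$, is at distance at least $1/2$ from at least half of this set. Let $Z$ be that part. Put $\alpha(x)=(1/4-d(x,y^*))_+$, whose support is disjoint from the balls of $Z$.

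A query is now a pair $(q,q')$ of independent uniform variables. Ranker $x$ returns $\ell_z$ if $q<\phi_z(x)$, a further list $\ell_+$ if $q'<\alpha(x)$, and $\ell_0$ otherwise. The earlier argument shows that this respects $d$.

Let $b=\frac14\min\{r,\sqrt{N/T}\}$ and $h=4b/r\le1$. In instance $0$, the list $\ell_+$ has mean outcome $b$ against every other list, and pairs not involving $\ell_+$ have mean zero. Instance $z$ changes only the mean of $\ell_+$ against $\ell_z$, to $b-h$. In instance $z$,
$$\Delta_{xy}=\tfrac12\Big[\alpha(x)\big(b-h\phi_z(y)\big)-\alpha(y)\big(b-h\phi_z(x)\big)\Big],$$
and the formula for instance $0$ is obtained by deleting the terms containing $h$.

Instance $0$ is ordered by decreasing $\alpha$, with $y^*$ first. In instance $z$, place $z$ first, followed by the other rankers with $h\phi_z>b$. Next place those with $\alpha>0$, by decreasing $\alpha$, and then the rest. The formula shows that this is a valid order.

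Let $\bar\alpha\in[0,1]$ be the average of $4\alpha$ over all plays. Since $h\phi_z(z)=2b$, the regret is $bT(1-\bar\alpha)/8$ in instance $0$ and $bT\bar\alpha/8$ in instance $z$.

The observations have different laws only when a ranker in the ball of $z$ is interleaved with a ranker $y$ that has $\alpha(y)>0$. Their lists differ with a probability $\pi\ge\alpha(y)$ that is the same in both instances. Given that they differ, the two mean outcomes have magnitude at most $b$ and differ by at most $2b\alpha(y)/\pi$. Such a step contributes divergence at most
$$\pi\cdot\tfrac43\big(2b\alpha(y)/\pi\big)^2\le\tfrac43b^2.$$

Each step is of this kind for at most one $z$. Some $z$ therefore has at most $2T/N$ such steps in expectation in instance $0$. For this $z$, the total divergence is at most $1/6$, and the total variation distance is below $0.29$. The two expected regrets sum to at least $0.71\,bT/8$. The larger is at least $0.71\,bT/16$, which proves the claim. □

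## 7. RECENT DEVELOPMENTS

Wang and Ding [21] use knockout tournaments on a fixed balanced tree to obtain identification and regret bounds linear in $K$. Saad, Thuot and Verzelen [18] bound the cost of identifying a Condorcet winner in terms of the whole gap matrix. Both work in the standard model, where every ranker has to be examined.

Sharma et al. [20] study continuous dueling bandits with a Lipschitz utility and a bi-Lipschitz link. They obtain regret $\tilde O(T^{(z+1)/(z+2)})$ for zooming dimension $z$, which is optimal for their feedback. Corollary 2 lowers the exponent to $z/(z+1)$ for $z\ge1$ and requires no utility. Under a margin condition it replaces $\sqrt T$ by a polylogarithm. The improvement comes from A1 and from one extra bit per query, namely whether the shadow agreed.

## 8. CONCLUSION

We have shown that the cost of online ranker evaluation is governed by the weight of a spanning tree of the rankers, even when there are infinitely many of them. Local comparisons achieve this cost when preferences are additive, but can fail under a mere total order. One additional ranker per query, hidden from the user, achieves it for arbitrary preferences. In the worst case, running more rankers gains only logarithmic factors.

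Our results are theoretical and hold in expectation. We have not optimized the logarithmic factors or the time needed to solve Line 4. High-probability guarantees and experiments on learning to rank datasets remain future work.
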